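# Where Is Your Machine Better Than You? How Much Exploration It Takes to Know

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker (DM) who supervises a machine learns who was right only when she acts, and she acts only when doing so seems best for the case at hand. We ask how many exceptions to this rule she needs. Tasks are independent draws from a compact, locally connected space, and the gain from acting is an unknown continuous function of the task. The DM is Bayesian, and the divergence of the true law of this function from her prior is at most $\kappa$. Call a connected component of the set on which acting pays an *island*. With at most $N$ islands and $B$ forced actions over an infinite horizon, the smallest expected long-run loss per task is, in the worst case and for a fixed decision threshold, of exact order $\min\{1,\sqrt{(N+\kappa)/B}\}$. Dimension and smoothness do not enter this rate, although they affect calendar time, which we do not bound. A pilot that verifies clusters of closely matched cases attains the rate. A pilot that verifies random cases can suffer the curse of dimensionality even with one island. Finally, for isotropic Gaussian priors on spheres with a fixed Hölder kernel, one island carries all but a vanishing part of the expected gain as the dimension grows.

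*Key words:* machine accuracy; human in the loop; selective verification; exploration-free learning; contextual bandits

## 1. Introduction

A physician who overrules an algorithm and forgoes a biopsy never finds out whether the algorithm was right. Nor may she routinely order biopsies just to find out. De Véricourt and Gurkan (2023) show that these two features can defeat learning. In their model, a DM who updates only on verified cases may hesitate forever about a better machine, or come to trust a worse one.

An organization can respond by authorizing some experiments, that is, cases on which the DM acts against her best judgment. Each experiment burdens a patient or a client, so their number is what the organization must justify. This paper determines the order of that number.

We do so when the machine may be better on some tasks and worse on others, with no parametric restriction on where. One might expect the number to be prohibitive, because estimating a function of $d$ features generally takes a sample that is exponential in $d$. But the experiments need not estimate the function. Once the DM acts on a task with justified confidence, she also acts on similar tasks and verifies them voluntarily. Her confidence then spreads until it reaches the boundary of the region where acting pays. The experiments only have to start this process on each island.

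Our main result makes this precise (Theorems 2–3). Suppose that the gain is continuous with at most $N$ islands, and that the DM's prior is wrong by at most $\kappa$ in Kullback–Leibler (KL) divergence. For a fixed decision threshold and small $\varepsilon$, on the order of

$$\frac{N+\kappa}{\varepsilon^2}$$

experiments are sufficient for an expected long-run loss of $\varepsilon$, and in the worst case they are necessary. There are no logarithmic factors. The pilot that attains the bound never looks at outcomes. It needs only a bound on $N+\kappa$ and a radius within which two cases count as matched. The lower bound applies even to adaptive planners who know both the prior and the true law.

The form of the pilot matters. With Lipschitz gains, $d\ge3$ features and a single island, verifying $B$ random cases can leave a loss of $B^{-1/(d+1)-o(1)}$, whereas clusters leave $O(B^{-1/2})$ (Theorem 4).

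We also give two conditions under which essentially one island exists. One is that risk increases with graded human and machine scores (Corollary 1). The other is that the prior is isotropic Gaussian on a sphere of high dimension (Theorem 5). The upper bound extends to any finite number of actions, with islands replaced by connected regions on which the ranking of the actions is fixed (Theorem 6).

These results count experiments. They do not say that learning is fast, and our loss bounds are expectations over the true law of the gain function. Proofs are in the appendices.

## 2. Literature Review

Our starting point is de Véricourt and Gurkan (2023). We keep their action threshold, their exploration-free DM and their rule that only verified cases move beliefs. We replace their binary signals and two machine types with a general task space and a general prior. Our model does not nest theirs. They assume a known human accuracy and conditionally independent signals, so unverified cases are informative, and their Appendix E shows that using these cases restores learning. Here, unverified cases carry no information, and failures are of the kind identified by Rothschild (1974).

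Missing outcomes of this sort are known as selective labels (Lakkaraju et al. 2017). Dell'Acqua et al. (2023) document that machine performance is uneven across similar tasks. Gans (2026) models the learning of such a reliability map by Gaussian process regression, which is slow when the map is rough or high-dimensional.

Exploration-free policies succeed in parametric bandits with diverse covariates (Woodroofe 1979, Kannan et al. 2018, Bastani et al. 2021). Slivkins et al. (2025) characterize their success for finite reward structures. They find failure for almost all discretized Lipschitz contextual instances and suggest that success calls for parametric structure. Standard nonparametric bandit policies keep exploring as the horizon grows (Yang and Zhu 2002, Rigollet and Zeevi 2010). We study the case in between: a nonparametric problem, a fixed lifetime budget of experiments, and a DM who otherwise follows her own posterior. We are not aware of an earlier minimax rate for this problem.

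Several of our ideas have precedents. Aghion et al. (1991) show that local learning suffices for smooth, quasi-concave payoffs. Sui et al. (2015) use continuity to grow a safe region from a seed, by deliberately sampling points that may enlarge it. Guan and Jiang (2018) estimate the components of the region on which an arm is best. In semi-supervised learning, few labels suffice when labels are constant on clusters (Rigollet 2007). There the clusters come from unlabeled data and the constancy is assumed, whereas here the DM's own behavior produces it. Our pilot trades off the number of candidates against samples per candidate at several scales, as do Li et al. (2018).

## 3. Model Description

**Tasks.** A task $x\in\mathcal X$ lists everything the DM sees before deciding: the features of the case, her own judgment and the machine's output. The space $\mathcal X$ is compact, metric and locally connected. Examples are finite sets, spheres and finite disjoint unions of cubes. Tasks $X_1,X_2,\dots$ are i.i.d. with a known law $P$ of full support.

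Task $t$ either requires action ($\Theta_t=\mathsf A$) or does not ($\Theta_t=\mathsf{NA}$). Relative to not acting, acting pays $Y_t=1_{\{\Theta_t=\mathsf A\}}-r$, where $r\in(0,1)$. We write $r_0=\min(r,1-r)$. The *gain function*

$$f(x)=\mathbb P(\Theta_t=\mathsf A\mid X_t=x)-r$$

is continuous and unknown. Given $f$, the pairs $(X_t,\Theta_t)$ are i.i.d. On a task where the DM's judgment and the machine's prescription conflict, the sign of $f$ says which of them is better.

**Beliefs and decisions.** The DM observes $\Theta_t$ only if she acts, which we denote by $a_t=1$. Her prior $\Pi$ is any Borel law on the continuous functions from $\mathcal X$ to $[-r,1-r]$. Let $\mathcal F_t$ be the observed history, and let

$$m_t=\mathbb E^\Pi[f\mid\mathcal F_t].$$

Left to herself, she acts if and only if $m_{t-1}(X_t)\ge0$.

An *audit policy* may force her to act, based on the history, the current task and independent randomization. An *experiment* is a period in which she acts although $m_{t-1}(X_t)<0$. A policy has *budget* $B$ if it makes at most $B$ experiments in total.

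**Mistrust.** The function $f$ is actually drawn from a law $Q$ with $D_{KL}(Q\,\|\,\Pi)\le\kappa<\infty$. A correct prior has $\kappa=0$. The condition also holds if the DM gives weight $e^{-\kappa}$ to the correct description $Q$ and the remaining weight to any other view, for example that the machine is useless.

**Loss and islands.** The long-run loss per task, relative to a DM who knows $f$, is

$$\mathcal L=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(f^+(X_t)-a_tf(X_t)\big).$$

An *island* is a connected component $U$ of $\{f>0\}$, and its value is $\int_Uf\,dP$. Let $R_N(f)$ be the total value of all islands other than the $N$ most valuable.[^1] Thus $R_N(f)=0$ if $f$ has at most $N$ islands.

[^1]: Local connectedness makes islands open, so there are countably many. It also makes "$x$ and $y$ lie in the same island of $f$" an open condition on $(f,x,y)$, which gives the measurability of $R_N$.

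## 4. What the DM Learns on Her Own

We first show that an island is found either entirely or not at all.

**Theorem 1.** *Under any audit policy with a finite budget, the following hold almost surely under both $\Pi$ and $Q$.*

1. *The functions $m_t$ converge uniformly to a continuous function $m$.*
2. *The set $\{m>0\}$ is a union of islands, and $m=f$ on it.*
3. *The loss is the value of the remaining islands: $\mathcal L=\int_{\{f>0,\ m\le0\}}f\,dP$.*

A missed island can take two forms. Where the machine recommends action, the DM overrules a machine that is right. Where her own judgment recommends action and the machine does not, she defers to a machine that is wrong.

**Corollary 1.** *Let $\mathcal X=[0,1]^d$ consist of graded human and machine scores, and let $f$ be nondecreasing in each score $Q$-almost surely. Then there is at most one island. If, in addition, $\Pi(f(1,\dots,1)>0)=1$, then $\mathcal L=0$ almost surely without any experiment.*

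Apart from full support, the corollary places no restriction on how the scores depend on one another. Binary recommendations do not offer this guarantee, because each pair of signals is then an isolated point.

## 5. Main Result: How Many Experiments Are Needed

### 5.1. The Clustered Pilot

The pilot has three parameters: a budget $B\ge1$, an integer $s\ge1$ and a matching radius $h>0$. For each $j\ge0$, define

$$\delta_j=33\cdot2^j\sqrt{s/B},\qquad n_j=3^js,\qquad k_j=\left\lceil\frac{64(j+1)}{\delta_j^2}\right\rceil. \tag{1}$$

The *levels* are the indices $j$ with $\delta_j<1$. For each level $j$, the pilot runs $n_j$ clusters, and all clusters are run one after another.

A cluster takes the next arriving task $z$ as its *anchor*. It then forces action on the next $k_j$ tasks that arrive within distance $h$ of $z$. The DM decides all other tasks, during and after the pilot, by her usual rule.

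Thus a few large clusters look for wide islands with small gains, and many small clusters look for narrow islands with large gains. The pilot ends in finite time almost surely because $P$ has full support.

Let $\omega(f)=\sup\{|f(x)-f(y)|:\operatorname{dist}(x,y)\le h\}$. We call $h$ *admissible* if

$$\mathbb E^\Pi\big[e^{2B\omega(f)}\big]\le2. \tag{2}$$

For any prior, every sufficiently small $h$ is admissible, by uniform continuity and bounded convergence. If $\Pi$ is supported on 1-Lipschitz functions, then $h=1/(3B)$ is admissible.

### 5.2. Matching Bounds

**Theorem 2.** *The clustered pilot has budget $B$. If $h$ is admissible and $D_{KL}(Q\,\|\,\Pi)\le\kappa$, then for every integer $N\ge1$,*

$$\mathbb E^Q[\mathcal L]\le433\,\frac{s+N+\kappa}{\sqrt{sB}}+\mathbb E^Q[R_N(f)]. \tag{3}$$

*In particular, if $f$ has at most $N$ islands $Q$-almost surely, the choice $s=\lceil N+\kappa\rceil$ gives*

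$$\mathbb E^Q[\mathcal L]\le1225\sqrt{\frac{N+\kappa}{B}}.$$

We have not optimized the constants. The bound on the number of islands concerns only the true law, so the DM need not believe it. A planner who knows neither $N$ nor $\kappa$ can take $s=1$ and still obtain the order $B^{-1/2}$.

**Theorem 3.** *Let $P$ be uniform on $[0,1]^d$, with $d\ge1$. For all integers $N,B\ge1$ and all $\kappa\ge0$, there are laws $\Pi$ and $Q$ on smooth functions with at most $N$ islands, satisfying $D_{KL}(Q\,\|\,\Pi)\le\kappa$, such that every audit policy with budget $B$ has*

$$\mathbb E^Q[\mathcal L]\ge\frac{r_0}{272}\min\left\{1,\sqrt{\frac{N+\kappa}{B}}\right\}.$$

Since $\mathcal L\le1$, the two bounds match up to a factor that depends only on $r$. In terms of experiments, a continuum of tasks with $N$ islands is no harder than $N$ unrelated task types. Moreover, mistrust adds to the number of islands rather than multiplying it.

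## 6. Implications

### 6.1. Random Audits

A natural way to evaluate a machine is to verify a random sample of cases. This estimates average performance well. However, it can spread the evidence so thinly that the DM is persuaded nowhere.

**Theorem 4.** *Let $P$ be uniform on $[0,1]^d$ with $d\ge3$, and let $\gamma>1/(d+1)$. For every sufficiently large $B$, there is a law $\Pi=Q$ on 1-Lipschitz functions with exactly one island such that forcing action on the first $B$ tasks gives*

$$\mathbb E[\mathcal L]\ge\frac{r_0}{128d}\,B^{-\gamma}.$$

*In contrast, the clustered pilot with $s=1$ and $h=1/(3B)$ gives $\mathbb E[\mathcal L]\le866/\sqrt B$ for every law $\Pi=Q$ on such functions.*

Neither design in this comparison depends on the prior. The price of clustering is the wait for matched cases.

### 6.2. Tasks with Many Features

One might suspect that dimension returns through the number of islands. For a standard family of priors, it does not.

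Let $P$ be uniform on the unit sphere of $\mathbb R^d$. Let $g$ be a continuous centered Gaussian field with covariance $c(\langle x,y\rangle)$, where

$$c(t)=\sum_{k\ge0}c_kt^k,\qquad c_k\ge0,\qquad c(1)=1,\qquad 1-c(t)\le C(1-t)^\alpha \tag{4}$$

for some $C,\alpha>0$. The first three conditions describe exactly the continuous isotropic correlations that are valid in every dimension (Schoenberg 1942). The last one ensures that a continuous version exists. Gaussian and Matérn kernels qualify.

Let $f=F(g)$, where $F:\mathbb R\to[-r,1-r]$ is continuous and $F(u)>0$ if and only if $u>\mu$, for some $\mu\in\mathbb R$. Probit and logit risk models have this form.

**Theorem 5.** *Fix $c$ and $F$, and let $\Pi=Q$ be the law of $f$. Then $\mathbb E[R_1(f)]\to0$ as $d\to\infty$. Hence the clustered pilot with $s=1$ and an admissible radius satisfies*

$$\limsup_{d\to\infty}\mathbb E[\mathcal L]\le866/\sqrt B.$$

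The reason is that each additional feature opens another route between two tasks on which acting pays. A single route along which the gain stays positive puts them on the same island.

## 7. More Than Two Actions

Suppose now that the DM chooses among $K\ge2$ actions, such as treatments proposed by different machines. Action $a$ yields a Bernoulli payoff with continuous mean $f_a(x)$, and only the chosen action's payoff is observed. The laws $\Pi$ and $Q$ now govern $f=(f_1,\dots,f_K)$.

The DM picks an action with the highest posterior mean, and any other forced choice is an experiment. The loss is measured against $\max_af_a$. A *region* is a connected component of the set on which $f_1,\dots,f_K$ are pairwise distinct.

**Theorem 6.** *Suppose that $D_{KL}(Q\,\|\,\Pi)\le\kappa$ and that, $Q$-almost surely, at most $N$ regions carry all the mass of $P$. Let $s=\lceil N\log K+\kappa\rceil$. For every $B\ge1$, a clustered pilot with budget $B$ and a sufficiently small radius achieves*

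$$\mathbb E^Q[\mathcal L]\le833\sqrt{\frac{K(1+\log K)\,s}{B}}.$$

We do not claim that the dependence on $K$ is optimal.

## 8. Conclusion

When gains vary continuously across tasks, a Bayesian supervisor maps each island that she finds without being asked to explore. Deliberate experiments are needed only to find the islands and to overcome her initial mistrust. Their worst-case number is determined by these two quantities and the tolerated loss.

Two limitations remain. First, both the wait for matched cases and the spread of confidence across an island can take very long in high dimension. The trade-off between experiments and calendar time is open. Second, our DM may hold a wrong prior, but she weighs evidence correctly. We do not treat a DM who overreacts to the machine's errors, as de Véricourt and Gurkan (2023) do in their setting.

## Appendix A: What the DM Learns on Her Own

Given $f$, the history has the same law under $\Pi$ and $Q$. Hence $d\mathbb P^Q/d\mathbb P^\Pi=(dQ/d\Pi)(f)$, and almost sure statements under $\Pi$ also hold under $Q$. In this appendix we work under $\Pi$. The proof compares two martingales, one centered at the true gain and the other at the DM's estimate.

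**Proof of Theorem 1.**

*Step 1.* The function $f$ is a bounded random element of the separable Banach space $C(\mathcal X)$. Conditional expectations of such an element along a filtration converge almost surely in norm (Neveu 1975, Chapter V). Thus $m_t\to m=\mathbb E^\Pi[f\mid\mathcal F_\infty]$ uniformly, which proves part 1.

Fix a Borel set $S$. The variables $a_t1_{\{X_t\in S\}}(Y_t-f(X_t))$ are bounded martingale differences for the filtration $\mathcal F_t\vee\sigma(f)$. The variables $a_t1_{\{X_t\in S\}}(Y_t-m_{t-1}(X_t))$ are bounded martingale differences for $\mathcal F_t$. The averages of both sequences tend to zero almost surely. Subtracting them and using uniform convergence gives

$$\frac1T\sum_{t=1}^Ta_t1_{\{X_t\in S\}}\big(f(X_t)-m(X_t)\big)\to0. \tag{5}$$

Almost surely, (5) holds for $S=\mathcal X$ and for every $S$ in a countable base of the topology, and each such $S$ is visited with frequency $P(S)$.

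*Step 2.* Suppose that $m(x)>0$ and $f(x)\ne m(x)$. Choose $\epsilon>0$ and a basic neighborhood $S$ of $x$ on which $m>\epsilon$, and on which $f-m$ has constant sign and absolute value above $\epsilon$. Eventually the DM acts on every task in $S$. Since $P(S)>0$, this contradicts (5). Therefore $m=f$ on $\{m>0\}$ and, by continuity, on its closure.

Let $U$ be an island. The set $U\cap\{m>0\}$ is open in $U$. It is also closed in $U$, because any limit point $x\in U$ satisfies $m(x)=f(x)>0$. Since $U$ is connected, this set is empty or equal to $U$. Part 2 follows.

*Step 3.* Except at finitely many experiments, $a_tm_{t-1}(X_t)=m_{t-1}^+(X_t)$. By (5) with $S=\mathcal X$, uniform convergence and the weak convergence of the empirical law of the tasks,

$$\frac1T\sum_{t=1}^Ta_tf(X_t)\to\int m^+dP=\int_{\{m>0\}}f\,dP.$$

The average of $f^+(X_t)$ tends to $\int f^+dP$. Part 3 follows. Q.E.D.

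**Proof of Corollary 1.** If $f(x)>0$, then $f$ is positive on the segment from $x$ to $(1,\dots,1)$. Hence there is at most one island. Under the additional assumption, $m(1,\dots,1)$ is the conditional expectation of a strictly positive variable and is therefore strictly positive. Theorem 1 gives $\mathcal L=0$. Q.E.D.

## Appendix B: Main Result

We use two standard inequalities (Boucheron et al. 2013, Chapters 2 and 4). By Hoeffding's lemma, the centered average $\xi$ of $k$ i.i.d. variables with values in an interval of length one satisfies $\mathbb E[e^{u\xi}]\le e^{u^2/(8k)}$ for all real $u$. By the Donsker–Varadhan inequality, every bounded variable $Z$ satisfies

$$\mathbb E^Q[Z]\le\kappa+\log\mathbb E^\Pi[e^Z]. \tag{6}$$

For a continuous function $v$, let $\bar v(z)$ be its $P$-average over the ball of radius $h$ around $z$. The pilot selects tasks at stopping times and without regard to their outcomes. Consequently, given $f$ and all earlier clusters, a new anchor $z$ has law $P$. Given $z$ as well, the payoffs in its cluster are i.i.d. with mean $\bar f(z)$.

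The proof of Theorem 2 rests on two lemmas. The first shows that the DM's final belief seriously underestimates the gain at only a few anchors, whatever she observes later. The second passes from anchors to the whole population of tasks.

**Lemma 1.** *Let $H_j$ be the number of level-$j$ anchors $z$ with $\bar f(z)-\bar m(z)>\delta_j/2$. Then $\mathbb E^Q[H_j]\le s+\kappa$.*

**Proof of Lemma 1.** Let $z_i$ be the $i$th anchor of level $j$, and let $\hat Y_i$ be the average payoff in its cluster. Both are $\mathcal F_\infty$-measurable. Define

$$\xi_i=\hat Y_i-\bar f(z_i),\qquad\hat\xi_i=\mathbb E^\Pi[\xi_i\mid\mathcal F_\infty]=\hat Y_i-\bar m(z_i).$$

Then $\bar f(z_i)-\bar m(z_i)=\hat\xi_i-\xi_i$. If this exceeds $\delta_j/2$, then $\hat\xi_i$ or $-\xi_i$ exceeds $\delta_j/4$. The convex function $\psi(u)=(8u/\delta_j-1)^+$ is at least one for $u\ge\delta_j/4$. Hence

$$H_j\le\sum_i\psi(\hat\xi_i)+\sum_i\psi(-\xi_i). \tag{7}$$

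For $\lambda\ge1$, we have $e^{\psi(u)}\le1+e^{\lambda(8u/\delta_j-1)}$. Take $\lambda=4(j+1)$, and condition on $f$, the earlier clusters and $z_i$. By Hoeffding's lemma and (1), the conditional mean of $e^{\psi(\pm\xi_i)}$ is at most

$$1+\exp\left(\frac{8\lambda^2}{k_j\delta_j^2}-\lambda\right)\le1+e^{-2(j+1)}.$$

Conditioning successively on the $n_j=3^js$ clusters gives, for either sign,

$$\mathbb E\Big[\exp\Big(\sum_i\psi(\pm\xi_i)\Big)\,\Big|\,f\Big]\le\exp\big(3^js\,e^{-2(j+1)}\big)\le e^{s/2}. \tag{8}$$

By Jensen's inequality, the second sum in (7) has mean at most $s/2$ given $f$, and hence also under $Q$.

For the first sum, note that $(u_i)\mapsto\exp(\sum_i\psi(u_i))$ is convex. The conditional Jensen inequality and (8) give $\mathbb E^\Pi[\exp(\sum_i\psi(\hat\xi_i))]\le e^{s/2}$. By (6), the first sum has mean at most $\kappa+s/2$ under $Q$. Q.E.D.

**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. with law $P$, and let $\mathcal A$ be a fixed finite family of Borel sets that includes the empty set. Then*

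$$G=\max_{A\in\mathcal A}\left(\frac{nP(A)}2-\#\{i:z_i\in A\}\right)$$

*satisfies $G\ge0$ and $\mathbb E[G]\le\log|\mathcal A|$.*

**Proof of Lemma 2.** The empty set gives $G\ge0$. For each $A$,

$$\mathbb E\big[e^{-\#\{i:z_i\in A\}}\big]=\big(1-(1-e^{-1})P(A)\big)^n\le e^{-nP(A)/2}.$$

Thus $\mathbb E[e^G]\le|\mathcal A|$, and Jensen's inequality gives the claim. Q.E.D.

**Proof of Theorem 2.** If $\delta_0\ge1$, the pilot is empty and the right-hand side of (3) exceeds one. We therefore assume $\delta_0<1$, which implies $s<B$.

*Step 1 (budget).* At every level, $k_j\le65(j+1)/\delta_j^2$. The number of forced actions is thus at most

$$\frac{65s}{\delta_0^2}\sum_{j\ge0}(j+1)\left(\frac34\right)^j=\frac{1040}{1089}B\le B.$$

*Step 2 (matching error).* Let $W=\omega(f)+\omega(m)$. Since $\omega$ is a continuous seminorm, $\omega(m)\le\mathbb E^\Pi[\omega(f)\mid\mathcal F_\infty]$. The Cauchy–Schwarz and Jensen inequalities, together with (2), give $\mathbb E^\Pi[e^{BW}]\le2$. By (6),

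$$\mathbb E^Q[W]\le\frac{\kappa+1}B. \tag{9}$$

*Step 3 (missed islands).* Among the $N$ most valuable islands, let $D$ be the union of those on which $m\le0$. Put $\ell=f1_D$. By Theorem 1,

$$\mathcal L\le\int\ell\,dP+R_N(f).$$

The set $D$ depends on the entire infinite history. However, given $f$, it has at most $2^N$ possible values. Hence $\{\ell>\delta_j\}$ belongs to a family of at most $2^N$ sets that is determined by $f$ and includes the empty set. Let $G_j$ be the variable in Lemma 2 for this family and the level-$j$ anchors. Conditioning on $f$ gives $\mathbb E^Q[G_j]\le N$.

Suppose that $\delta_j>2W$. An anchor $z$ with $\ell(z)>\delta_j$ has $f(z)>\delta_j$ and $m(z)\le0$. Therefore

$$\bar f(z)-\bar m(z)>\delta_j-W>\delta_j/2.$$

There are at most $H_j$ such anchors at level $j$. It follows that

$$P(\ell>\delta_j)\le\frac{2(H_j+G_j)}{n_j}\qquad\text{whenever }\delta_j>2W. \tag{10}$$

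*Step 4 (summing over levels).* If $\ell(x)>\max(\delta_0,4W)$, then some level $j$ satisfies $\delta_j<\ell(x)\le2\delta_j$, and this level has $\delta_j>2W$. By (10),

$$\int\ell\,dP\le\delta_0+4W+\sum_j\frac{4\delta_j}{n_j}(H_j+G_j).$$

We have $\sum_j\delta_j/n_j\le3\delta_0/s$. Lemma 1 and (9) now yield

$$\mathbb E^Q\left[\int\ell\,dP\right]\le\delta_0+\frac{4(\kappa+1)}B+\frac{12\delta_0(s+N+\kappa)}s. \tag{11}$$

The three terms are at most $33$, $4$ and $396$ times $(s+N+\kappa)/\sqrt{sB}$, respectively. This proves (3).

Finally, $s=\lceil N+\kappa\rceil$ satisfies $N+\kappa\le s\le2(N+\kappa)$. The last claim follows because $866\sqrt2<1225$. Q.E.D.

The lower bounds use the following elementary estimate.

**Lemma 3.** *Let $0\le u\le\delta\le r_0/2$ and $b=4\delta/r_0$. Consider one verified outcome under the two hypotheses that the gain is $u$ or $-u$. Its log-likelihood ratio has absolute value at most $b$, and mean at most $b^2$ under either hypothesis. The outcome changes the posterior probability of either hypothesis by at most $\delta/r_0$.*

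**Proof of Lemma 3.** The two likelihoods $p_+$ and $p_-$ are at least $r_0/2$ and differ by at most $2\delta$. Hence $|\log(p_+/p_-)|\le b$.

The mean under $-u$ is nonpositive by Jensen's inequality. The two means differ by at most $2\delta\cdot2b=r_0b^2\le b^2$.

A probability $\pi$ of the first hypothesis changes by

$$\frac{\pi(1-\pi)|p_+-p_-|}{\pi p_++(1-\pi)p_-}\le\frac{\delta}{r_0}.$$

Q.E.D.

**Proof of Theorem 3.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is positive exactly on $(0,1)$ and has integral at least $1/2$. Put

$$\delta=\frac{r_0}{12}\min\left\{1,\sqrt{\frac{\max(N,\kappa)}B}\right\}.$$

It suffices to prove $\mathbb E^Q[\mathcal L]\ge\delta/16$, because $192\sqrt2<272$.

*Case 1: $N\ge\kappa$.* Let $\Pi=Q$ be the law of

$$f(x)=\delta\sum_{i=1}^N\sigma_i\,\varphi(Nx_1-i+1),$$

where the signs $\sigma_i\in\{-1,1\}$ are independent and equal $1$ with probability $1/4$. The islands are the slabs $\{(i-1)/N<x_1<i/N\}$ with $\sigma_i=1$. Each has value at least $\delta/(2N)$.

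Let $\pi_{i,t}$ be the posterior probability that $\sigma_i=1$. The likelihood factorizes over slabs, so $\pi_{i,t}$ moves only when the DM acts in slab $i$. Let $\tau_i=\inf\{t:\pi_{i,t}\ge1/2\}$. Every action in slab $i$ up to and including period $\tau_i$ is an experiment. Let $B_i$ be the number of these actions.

The stopped martingale $\pi_{i,t\wedge\tau_i}$ starts at $1/4$ and has orthogonal increments. Lemma 3 therefore gives

$$\frac1{16}\mathbb P(\tau_i<\infty)\le\frac{\delta^2}{r_0^2}\mathbb E[B_i].$$

Since $\sum_iB_i\le B$, we obtain $\sum_i\mathbb P(\tau_i<\infty)\le N/9$.

If $\sigma_i=1$ and $\tau_i=\infty$, then slab $i$ is an island on which $m\le0$. By Theorem 1,

$$\mathbb E[\mathcal L]\ge\frac\delta{2N}\left(\frac N4-\frac N9\right)\ge\frac\delta{16}.$$

*Case 2: $\kappa>N$.* Let $f(x)=\delta\sigma\varphi(x_1)$ with $\sigma\in\{-1,1\}$. Set $Q(\sigma=1)=1$ and $\Pi(\sigma=1)=e^{-\kappa}$, so that the divergence equals $\kappa$. Since $\kappa>1$, the DM's log-odds $L_t$ in favor of $\sigma=1$ start at

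$$L_0=-\log(e^\kappa-1)\le-\kappa/2.$$

Let $\tau=\inf\{t:L_t\ge0\}$. Up to $\tau$, the process $L_t$ moves only at experiments, and hence at most $B$ times.

Under $Q$, center each increment given the past, the current task and the action. By Lemma 3, this writes $L_{t\wedge\tau}-L_0$ as a drift of at most $Bb^2\le\kappa/9$ plus a martingale with second moment at most $\kappa/9$. Doob's maximal inequality gives

$$\mathbb P^Q(\tau<\infty)\le\frac{\kappa/9}{(\kappa/2-\kappa/9)^2}=\frac{36}{49\kappa}<\frac34.$$

When $\tau=\infty$, the only island is missed, and its value is at least $\delta/2$. Thus $\mathbb E^Q[\mathcal L]\ge\delta/8$. Q.E.D.

## Appendix C: Implications

**Proof of Theorem 4.** The claim about the clustered pilot is (3) with $s=N=1$ and $\kappa=0$. We prove the lower bound in three steps.

*Step 1 (construction).* Let $M=\lceil B^\gamma\rceil$ and $\delta=r_0/(4M)$, and write $x=(x',x_d)$. Divide $[0,1]^{d-1}$ into $M^{d-1}$ equal cubes with centers $y_i$. Define

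$$\varphi_i(x')=(1-2M\|x'-y_i\|_\infty)^+.$$

This function has average $1/d$ on its cube.

Let the signs $\sigma_i$ be independent and equal $1$ with probability $1/4$. Let $J$ be uniform on $\{0,1\}$ and independent of the signs. For a number $0<\eta\le\delta/(8d)$ to be chosen below, set

$$f(x)=\delta\sum_i\sigma_i\varphi_i(x')+\eta\left(\frac14-|x_d-J|\right).$$

Then $|f|\le r_0/2$, and the Lipschitz constant of $f$ is at most $2M\delta+\eta<1$.

Let $\Sigma$ be the union of the boundaries of the cubes. It is connected because $d-1\ge2$, and $f=\eta/4$ on $\Sigma\times\{J\}$.

Take any $x$ with $f(x)>0$. First move $x_d$ to $J$, which does not decrease $f$. Then move $x'$ radially to the boundary of its cube $i$. During this second move, $f\ge\eta/4$ if $\sigma_i=1$, and $f$ does not decrease if $\sigma_i=-1$. Hence $\{f>0\}$ is nonempty and connected.

*Step 2 (the posterior when $\eta=0$).* Consider first the auxiliary model with $\eta=0$. Let $S_i$ be the log-likelihood ratio in favor of $\sigma_i=1$ after the first $B$ tasks. Given the signs, $S_i$ is a sum of $B$ i.i.d. terms. Each term is zero unless the task lies over cube $i$, which has probability $M^{-(d-1)}$. In that case Lemma 3 applies with $b=1/M$.

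Put $v=BM^{-(d+1)}$ and $\lambda=\min(M,v^{-1/2})$. Since $\gamma(d+1)>1$, the number $\lambda$ grows at least as a positive power of $B$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain for large $B$

$$\mathbb E[e^{\lambda S_i}\mid\sigma,J]\le e^{(\lambda+\lambda^2)v}\le e^2.$$

Let $E$ be the set of data for which $S_i\le\log2$ for all $i$. Given $(\sigma,J)$, its complement has probability at most $M^{d-1}e^22^{-\lambda}$, which tends to zero. On $E$, each event $\{\sigma_i=1\}$ has posterior probability at most $2/5$. The posterior of $J$ is uniform.

*Step 3 (small $\eta$).* Choose $\eta>0$ so small that, for all data and all $(\sigma,J)$, the likelihood of the $B$ outcomes is within a factor $1.1$ of its value at $\eta=0$. Posterior probabilities then change by a factor of at most $1.21$. For large $B$, the set $E$ still has probability at least $1/2$ given $(\sigma,J)$.

On $E$, each event $\{\sigma_i=1\}$ now has posterior probability below $1/2$. Each value of $J$ has posterior probability strictly between $1/4$ and $3/4$, so the posterior mean of $|x_d-J|$ exceeds $1/4$. Hence $m_B<0$ everywhere, and the DM never acts again. Therefore

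$$\mathbb E[\mathcal L]\ge\frac12\,\mathbb E\left[\int f^+dP\right]\ge\frac12\left(\frac\delta{4d}-\eta\right)\ge\frac\delta{16d}\ge\frac{r_0}{128d}B^{-\gamma}.$$

Q.E.D.

**Proof of Theorem 5.** If $c$ is constant, so is $g$, and $R_1(f)=0$. Assume that $c$ is not constant. Call two points *separated* if they lie in different islands.

*Step 1 (orthogonal points).* We show that the probability that the basis vectors $e_1$ and $e_2$ are separated tends to zero. For $\theta\in[0,\pi]$ and $3\le i\le d$, define

$$u(\theta)=(\cos\theta)^+e_1+(-\cos\theta)^+e_2,\qquad\zeta_i(\theta)=u(\theta)+(\sin\theta)e_i.$$

Each $\zeta_i$ is a path on the sphere from $e_1$ to $e_2$. For $i\ne j$, the covariance of $g(\zeta_i(\theta))$ and $g(\zeta_j(\theta'))$ is $c(\langle u(\theta),u(\theta')\rangle)$. For $i=j$, it exceeds this value by

$$\Gamma(\theta,\theta')=c\big(\langle u(\theta),u(\theta')\rangle+\sin\theta\sin\theta'\big)-c\big(\langle u(\theta),u(\theta')\rangle\big).$$

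Both kernels are positive semidefinite, by (4), the binomial theorem and the Schur product theorem.

Hence the processes $g\circ\zeta_i$ have the joint law of $Z+Z_i$, where $Z,Z_3,Z_4,\dots$ are independent centered Gaussian processes and each $Z_i$ has covariance $\Gamma$. Their laws do not depend on $d$. Their increments have variances no larger than those of $g\circ\zeta_i$, so (4) and Kolmogorov's criterion give continuous versions. Also, $Z_i(0)=Z_i(\pi)=0$.

The function

$$w(\theta)=\Gamma(\theta,\pi/2)=c(\sin\theta)-c(0)$$

is strictly positive on $(0,\pi)$. As a section of the covariance, it lies in the Cameron–Martin space of $Z_3$. The laws of $Z_3$ and $Z_3+\lambda w$ are therefore equivalent for every real $\lambda$ (Bogachev 1998, Section 2.4).

Fix a continuous function $z$ with $z(0)>\mu$ and $z(\pi)>\mu$. Almost surely, $z+Z_3>\mu$ near both endpoints, and $w$ is bounded away from zero on the rest of the interval. Thus, almost surely, $z+Z_3+\lambda w>\mu$ on $[0,\pi]$ for all large $\lambda$. This inequality then has positive probability for some fixed $\lambda$. By equivalence,

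$$q(z):=\mathbb P\big(z+Z_3>\mu\text{ on }[0,\pi]\big)>0.$$

If $e_1$ and $e_2$ are separated, all $d-2$ paths leave $\{g>\mu\}$. Conditioning on $Z$ bounds the probability of separation by

$$\mathbb E\left[1_{\{Z(0)>\mu,\ Z(\pi)>\mu\}}\big(1-q(Z)\big)^{d-2}\right].$$

This tends to zero by dominated convergence.

*Step 2 (random points).* Let $x$ and $y$ be independent uniform points, independent of $g$. Let $y'$ be the normalized projection of $y$ onto the orthogonal complement of $x$. The angle between $y$ and $y'$ tends to zero in probability, because $\mathbb E[\langle x,y\rangle^2]=1/d$.

Along a great circle, $g$ is a continuous stationary process whose law does not depend on $d$. Hence the probability that $g(y)>\mu$ but $g\le\mu$ somewhere on the short arc from $y$ to $y'$ tends to zero. Outside this event, separation of $x$ and $y$ implies separation of $x$ and $y'$. By isotropy and Step 1, the probability that $x$ and $y$ are separated tends to zero.

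*Step 3 (value outside one island).* Let $p_1\ge p_2\ge\cdots$ be the $P$-masses of the islands, and let $p$ be their sum. Given $g$, the probability that $x$ and $y$ are separated is

$$p^2-\sum_ip_i^2\ge p(p-p_1)\ge(p-p_1)^2.$$

Since $f\le1$, we have $R_1(f)\le p-p_1$. Thus $\mathbb E[R_1(f)^2]\to0$, which proves the first claim. The second follows from (3). Q.E.D.

## Appendix D: More Than Two Actions

**Proof of Theorem 6.**

*Step 1 (limit behavior).* As in Step 1 of the proof of Theorem 1, the posterior mean of each $f_a$ converges uniformly to a function $m^a$. Moreover, for every action $a$ and every set $S$ that is basic or equal to $\mathcal X$,

$$\frac1T\sum_{t=1}^T1_{\{a_t=a,\ X_t\in S\}}(f_a-m^a)(X_t)\to0. \tag{12}$$

Let $V=\max_am^a$. We claim that $V(x)\in\{f_1(x),\dots,f_K(x)\}$ for every $x$. Otherwise, there are $\epsilon>0$ and a basic neighborhood $S$ of $x$ such that each action $a$ is of one of two kinds:

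- $m^a<V-\epsilon$ on $S$;
- $f_a-m^a$ has constant sign and absolute value above $\epsilon$ on $S$.

Actions of the first kind are chosen on $S$ finitely often. Actions of the second kind are chosen on $S$ with frequency zero, by (12). This contradicts $P(S)>0$.

On a region, the finitely many sets $\{V=f_a\}$ are disjoint and relatively closed, and they cover the region. So $V$ coincides there with a single $f_a$. As in Step 3 of the proof of Theorem 1, the average payoff tends to $\int V\,dP$.

Let $\ell=\max_af_a-V$ on the at most $N$ regions that carry $P$, and let $\ell=0$ elsewhere. Then $\mathcal L=\int\ell\,dP$. Given $f$, the function $\ell$ belongs to a family of at most $K^N$ functions with values in $[0,1]$, and this family includes the zero function.

*Step 2 (the pilot).* Put $\Lambda=1+\log K$, and replace (1) with

$$\delta_j=33\cdot2^j\sqrt{K\Lambda s/B},\qquad n_j=3^js,\qquad k_j=\left\lceil\frac{64(j+1)\Lambda}{\delta_j^2}\right\rceil.$$

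In each level-$j$ cluster, force every action on $k_j$ matched tasks. The budget calculation in the proof of Theorem 2 again gives at most $B$ forced actions. Choose $h$ so that (2) holds with $\omega(f)=\max_a\omega(f_a)$. Then (9) holds. We may assume $\delta_0<1$, since the claim is trivial otherwise.

Let $H_j$ count the pairs $(z,a)$ of a level-$j$ anchor and an action with $\bar f_a(z)-\bar m^a(z)>\delta_j/2$. In the proof of Lemma 1, take $\lambda=4(j+1)\Lambda$. Each of the $Kn_j$ conditional factors is then at most

$$1+e^{-2(j+1)\Lambda}\le1+e^{-2(j+1)}/K.$$

Hence (8) still holds, and $\mathbb E^Q[H_j]\le s+\kappa$. Lemma 2 gives $\mathbb E^Q[G_j]\le N\log K$.

If $\ell(z)>\delta_j$, then the best action $a$ at $z$ satisfies $f_a(z)-m^a(z)>\delta_j$. Thus (10) holds, and so does (11) with $N\log K$ in place of $N$. Since $N\log K+\kappa\le s<B$,

$$\mathbb E^Q[\mathcal L]\le25\delta_0+\frac{8s}B\le833\sqrt{\frac{K\Lambda s}B}.$$

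Q.E.D.

## References

Aghion, P., Bolton, P., Harris, C. and Jullien, B. (1991), 'Optimal learning by experimentation', *Review of Economic Studies* **58**(4), 621–654.

Bastani, H., Bayati, M. and Khosravi, K. (2021), 'Mostly exploration-free algorithms for contextual bandits', *Management Sci.* **67**(3), 1329–1349.

Bogachev, V. I. (1998), *Gaussian Measures*, American Mathematical Society, Providence, RI.

Boucheron, S., Lugosi, G. and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press, Oxford.

de Véricourt, F. and Gurkan, H. (2023), 'Is your machine better than you? You may never know', *Management Sci.*, published online, doi:10.1287/mnsc.2023.4791.

Dell'Acqua, F. et al. (2023), 'Navigating the jagged technological frontier', Harvard Business School Working Paper 24-013.

Gans, J. S. (2026), 'A model of artificial jagged intelligence', arXiv:2601.07573.

Guan, M. Y. and Jiang, H. (2018), 'Nonparametric stochastic contextual bandits', arXiv:1801.01750.

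Kannan, S., Morgenstern, J., Roth, A., Waggoner, B. and Wu, Z. S. (2018), 'A smoothed analysis of the greedy algorithm for the linear contextual bandit problem', *Advances in Neural Information Processing Systems* **31**.

Lakkaraju, H., Kleinberg, J., Leskovec, J., Ludwig, J. and Mullainathan, S. (2017), 'The selective labels problem', *Proceedings of KDD*, 275–284.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A. and Talwalkar, A. (2018), 'Hyperband: A novel bandit-based approach to hyperparameter optimization', *Journal of Machine Learning Research* **18**(185), 1–52.

Neveu, J. (1975), *Discrete-Parameter Martingales*, North-Holland, Amsterdam.

Rigollet, P. (2007), 'Generalization error bounds in semi-supervised classification under the cluster assumption', *Journal of Machine Learning Research* **8**, 1369–1392.

Rigollet, P. and Zeevi, A. (2010), 'Nonparametric bandits with covariates', *Proceedings of COLT*, 54–66.

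Rothschild, M. (1974), 'A two-armed bandit theory of market pricing', *Journal of Economic Theory* **9**(2), 185–202.

Schoenberg, I. J. (1942), 'Positive definite functions on spheres', *Duke Mathematical Journal* **9**(1), 96–108.

Slivkins, A., Xu, Y. and Zuo, S. (2025), 'Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure', arXiv:2503.04010.

Sui, Y., Gotovos, A., Burdick, J. and Krause, A. (2015), 'Safe exploration for optimization with Gaussian processes', *Proceedings of ICML*, 997–1005.

Woodroofe, M. (1979), 'A one-armed bandit problem with a concomitant variable', *Journal of the American Statistical Association* **74**(368), 799–806.

Yang, Y. and Zhu, D. (2002), 'Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates', *The Annals of Statistics* **30**(1), 100–121.
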